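# Dimension-dependent lower bounds for the general inertial Mann algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how slowly the general inertial Mann algorithm can converge for one fixed mapping of $\mathbb R^d$, $d\ge2$. Put $m=\lfloor d/2\rfloor$ and $b_m=(m+1)^{1+1/m}/(2m)$. Given $\eta<1$, we construct a nonexpansive mapping and a starting point such that, for all inertial parameters in $[0,\eta]$, the residual at every step $n$ is at least $n^{-b_m}$, up to a logarithmic factor. For parameters of bounded variation satisfying an explicit stability condition, no $k$-strict pseudo-contractive mapping with a fixed point lowers this exponent by more than $O(d^{-2}\log d)$. The critical exponent is then $\frac12+\frac{\log(ed/2)}{d}+O(d^{-2}\log^2d)$. For such parameters, with $\theta_n$ nonincreasing, we also determine when the hypothesis $\sum\theta_n\|x_n-x_{n-1}\|<\infty$ is automatic. The exact condition is $\theta_n=O(n^{-1/2})$ in each finite dimension $d\geq2$, and $\sum\theta_n^2<\infty$ in infinite dimension.

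**Keywords:** Mann algorithm; Inertia; Lower bound; Nonexpansive mapping; $k$-strict pseudo-contractive mapping

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and $k\in[0,1)$. A mapping $S:\mathcal H\to\mathcal H$ is $k$-strict pseudo-contractive exactly when $A=I-S$ satisfies
$$2\langle Ax-Ay,x-y\rangle\ge(1-k)\|Ax-Ay\|^2\qquad(x,y\in\mathcal H).\tag{1}$$
Nonexpansive mappings are the case $k=0$, and they satisfy (1) for every $k$. We always assume that the fixed point set $\operatorname{Fix}(S)$ is nonempty.

Maingé [8] added an inertial term to the Mann algorithm [9]. Dong, Cho and Rassias [5] allowed two different inertial terms, which gives the general inertial Mann algorithm
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=x_n+\phi_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\psi_n)y_n+\psi_nSz_n,\end{cases}\qquad n\ge1.\tag{2}$$
Gebregiorgis and Kumam [6] studied (2) for $k$-strict pseudo-contractive mappings. Their weak convergence theorem includes an assumption on the speed of the iterates:
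$$\sum_{n=1}^\infty\theta_n\|x_n-x_{n-1}\|<\infty.\tag{E5}$$
For nonexpansive mappings, Cortild and Peypouquet [3] obtained $\sum\|x_n-x_{n-1}\|^2<\infty$ from conditions on the parameters alone. To decide when (E5) can be obtained in the same way, one must know how slow a single orbit can be over its whole length.

Without inertia, the residual is $o(n^{-1/2})$ for a constant relaxation parameter in $(0,1-k)$. Infinite-dimensional examples show that the exponent is optimal; see Brézis and Lions [2] and Davis and Yin [4]. Gu and Yang [7] found the exact worst case after $N$ proximal point steps. It is attained in the plane, but by a mapping that depends on $N$ and whose orbits converge linearly. These results do not say which rates can persist along one orbit in a fixed finite dimension.

We address this question under the following conditions.

- **(C1)** $\theta_n,\phi_n\in[0,\eta]$ for some $\eta<1$, and $\psi_n\in(0,1]$.
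- **(C2)** The three sequences have bounded variation (for instance, they are monotone), with limits $\theta$, $\phi$ and $\psi>0$.
- **(C3)** With $\Omega=(1-\psi)\theta+\psi\phi$,
$$\psi\max\left\{\frac{1+\Omega-2\phi(1-\Omega)}{(1-\Omega)^2},\ \frac{1+2\phi}{1+\Omega}\right\}<1-k.$$

For $\theta=\phi=0$, (C3) is the classical condition $\psi<1-k$. For $k=0$ and $\theta=\phi$, it is the condition $\psi<(1-\theta)^2/(1-\theta+2\theta^2)$ that appears in [3].

Our slow example in $\mathbb R^d$ (Theorem 1) needs only (C1). Under (C1)–(C3), we prove that its exponent is optimal up to $O(d^{-2}\log d)$ (Theorem 2 and its corollary). Under the same conditions, an orbit in $\mathbb R^d$ can come close to the rate $n^{-1/2}$ on only a few dyadic scales (Theorem 3), and this leads to the exact criterion for (E5) with nonincreasing $\theta_n$ (Theorem 4). To our knowledge, these results are new even for the Mann algorithm without inertia.

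The use of small rotations as slow examples comes from the work cited above. We nest rotations at different radii, so that finitely many planes can be reused forever. For the converse, we show that every sufficiently slow orbit contains approximate rotations, and that different frequencies require almost orthogonal planes.

Section 2 contains the lemmas. Section 3 gives the lower bound for nonexpansive mappings. Section 4 gives the converse results for $k$-strict pseudo-contractive mappings and the criterion for (E5). Section 5 concludes.

## 2 Preliminaries

After a translation, $0\in\operatorname{Fix}(S)$. We write
$$u_n=x_n-x_{n-1},\qquad g_n=z_n-Sz_n,\qquad\Omega_n=(1-\psi_n)\theta_n+\psi_n\phi_n,$$
and call $\|g_n\|$ the residual. Then (2) becomes
$$z_n=x_n+\phi_nu_n,\qquad u_{n+1}=\Omega_nu_n-\psi_ng_n.\tag{3}$$
Under (C1), $\psi_n\phi_n\le\Omega_n\le\eta$. A prime on a sequence denotes its forward difference, as in $u_n'=u_{n+1}-u_n$. Constants $C$ may change from line to line. They may depend on the dimension, the parameters and the orbit, but not on the running indices.

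The first two lemmas are used to construct examples. Put $\varepsilon_0=(1-\eta)^2/64$ and $\varepsilon_1=\varepsilon_0/13$.

**Lemma 1** *Assume (C1). Let $r>0$ and $N\ge1$. Suppose that $\|Az\|\le\varepsilon_0\|z\|$ for all $z$, and that*
$$\|Az\|^2\le\varepsilon_0r^2/N,\qquad\langle Az,z\rangle\le\varepsilon_0r^2/N\qquad\text{for }\|z\|\le r.$$
*If $x_0=x_1$ and $\|x_1\|\ge r$, then $\|z_n\|\ge r/4$ for $1\le n\le N$.*

*Proof* Let $\delta=(1-\eta)/16$. If $\|u_n\|\le\delta\|x_n\|$, then (3) gives
$$\|u_{n+1}\|\le(\eta\delta+2\varepsilon_0)\|x_n\|\le\delta(1-\delta)\|x_n\|,$$
and hence $\|u_{n+1}\|\le\delta\|x_{n+1}\|$. Since $u_1=0$, we have $\|u_n\|\le\delta\|x_n\|$ for all $n$. It therefore suffices to prove $\|x_n\|^2\ge r^2/8$ for $n\le N$.

We may assume $\|x_n\|<r/2$. Choose $s\le n$ with $\|x_{s-1}\|\ge r/2$ and $\|x_j\|<r/2$ for $s\le j\le n$. For these $j$ we have $\|z_j\|\le r$. Put
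$$D_j=\|x_{j-1}\|^2-\|x_j\|^2=\|u_j\|^2-2\langle x_j,u_j\rangle.$$
Then $D_s\le\delta r^2$. Using $\psi_j\phi_j\le\Omega_j$, we get
$$\begin{aligned}D_{j+1}\le-2\langle x_j,u_{j+1}\rangle&=\Omega_j(D_j-\|u_j\|^2)+2\psi_j\langle g_j,z_j\rangle-2\psi_j\phi_j\langle g_j,u_j\rangle\\&\le\Omega_jD_j+2\psi_j\langle g_j,z_j\rangle+\|g_j\|^2\\&\le\eta(D_j)_++3\varepsilon_0r^2/N.\end{aligned}$$
Thus $\sum_{j=s}^n(D_j)_+\le(\delta+3\varepsilon_0)r^2/(1-\eta)\le r^2/8$, and $\|x_n\|^2\ge r^2/4-r^2/8$. □

**Lemma 2** *Let $256\le N_1\le N_2\le\cdots$ be integers and $\eta\in[0,1)$. There is a nonexpansive mapping $S$ of $\mathbb C=\mathbb R^2$ with $S0=0$ such that, for $x_0=x_1=1$ and all parameters satisfying (C1) with this $\eta$,*
$$|g_n|\ge\varepsilon_12^{-j-2}(N_1\cdots N_j)^{-1/2}\qquad(j\ge1,\ 1\le n\le N_j).\tag{4}$$

*Proof* For $0<\omega\le1$ and $r=|z|$, define $F_\omega(z)=(f(r)+\mathrm i\omega h(r))z/r$ and $F_\omega(0)=0$, where
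$$f(r)=4\omega\min\{(r-1)_+,3\}+\omega^2(r-1)_+,\qquad h(r)=\min\{r,2(r-2)_+\}.$$
This mapping is continuous and vanishes on the unit disc. Off the circles $r=1,2,4$, its Jacobian in the polar frame is
$$J=\begin{pmatrix}df/dr&-\omega h/r\\ \omega\,dh/dr&f/r\end{pmatrix},\qquad\|J\|\le7\omega.$$
There are three regions to check.

- For $1<r<2$, $J$ is diagonal with entries in $[0,5]$.
- For $2<r<4$, its symmetric part has diagonal entries at least $2\omega$ and off-diagonal entries $2\omega/r\le\omega$.
- For $r>4$, its symmetric part is diagonal with entries at least $3\omega^2/4$.

In all cases $|Jv|^2\le100\langle Jv,v\rangle$. Integration along segments and the Cauchy–Schwarz inequality give
$$|F_\omega(x)-F_\omega(y)|^2\le100\langle F_\omega(x)-F_\omega(y),x-y\rangle.$$
Since $\varepsilon_1\le1/50$, the mapping $I-\varepsilon_1F_\omega$ is nonexpansive.

Put $\omega_j=N_j^{-1/2}$, $r_1=1$, $r_{j+1}=\omega_jr_j$, and
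$$Az=\varepsilon_1\sum_{l\ge1}2^{-l}r_{l+1}F_{\omega_l}(z/r_{l+1}).$$
Then $S=I-A$ is a convex combination of nonexpansive mappings fixing $0$, and $|Az|\le7\varepsilon_1|z|$.

On the disc $|z|\le r_j$, the terms with $l<j$ vanish. Since $f(r)\le12\omega+\omega^2r$, we have there
$$|Az|\le7\varepsilon_1\omega_jr_j,\qquad\langle Az,z\rangle\le\varepsilon_1(12\omega_jr_{j+1}+\omega_j^2r_j)r_j=\varepsilon_0r_j^2/N_j.$$
Lemma 1 gives $|z_n|\ge r_j/4\ge4r_{j+1}$ for $n\le N_j$. Every term of $Az_n$ has a nonnegative component in the direction $\mathrm iz_n$. The component of the $j$th term is $\varepsilon_12^{-j}\omega_j|z_n|\ge\varepsilon_12^{-j-2}r_{j+1}$, which proves (4). □

The next lemma applies an energy argument of Alvarez–Attouch type [1, 3] to the orbit and to its differences. The passage from monotonicity and summability to a little-$o$ rate is as in [4].

**Lemma 3** *Assume (1) and (C1)–(C3). Then $\{z_n\}$ is bounded and $\sum\langle g_n,z_n\rangle<\infty$. There are positive numbers $c_n\to c>0$ such that the partial sums of $\sum c_ng_n$ are bounded. Moreover, there is a nonincreasing square-summable sequence $v_n\geq0$, defined for large $n$, such that*
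$$v_n/C\le\|u_n\|+\|g_n\|\le Cv_n,\qquad v_n\le C(\|g_n\|+\|u_n'\|),\tag{5}$$
$$\|u_n'\|^2+\|g_n'\|^2\le C(v_n^2-v_{n+1}^2),\tag{6}$$
$$\|z_n'+cg_n\|\le o(1)v_n+C\|u_n'\|.\tag{7}$$
*In particular, $v_n=o(n^{-1/2})$.*

*Proof* Put
$$t_n=\sum_{l\ge0}\Omega_n\cdots\Omega_{n+l},\qquad c_n=\psi_n(1+t_{n+1}),\qquad w_n=x_n+t_nu_n.$$
Then $t_n=\Omega_n(1+t_{n+1})$, so $|t_n'|\le\eta|t_{n+1}'|+|\Omega_n'|/(1-\eta)$. Iterating this inequality shows that $t_n$, and hence $c_n$, has bounded variation. The limits are $t=\Omega/(1-\Omega)$ and $c=\psi/(1-\Omega)$. By (3),
$$w_{n+1}=w_n-c_ng_n,\qquad z_n=w_n+(\phi_n-t_n)u_n.$$

For $p>0$, arbitrary vectors $w,u,g$, and $z=w+(\phi_n-t_n)u$, expansion gives
$$\begin{aligned}&\|w\|^2+p\|u\|^2-\|w-c_ng\|^2-p\|\Omega_nu-\psi_ng\|^2\\&\qquad=c_n\big(2\langle g,z\rangle-(1-k)\|g\|^2\big)+Q_n(u,g).\end{aligned}\tag{8}$$
With $\chi=c(\phi-t)$, the coefficients of the quadratic form $Q_n$ converge to those of
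$$Q(u,g)=\big((1-k)c-c^2-p\psi^2\big)\|g\|^2-2(\chi-p\Omega\psi)\langle g,u\rangle+p(1-\Omega^2)\|u\|^2.$$
This form is positive definite when
$$(1-k)c-c^2>\frac{p\psi^2-2\chi\Omega\psi+\chi^2/p}{1-\Omega^2}.$$
The infimum of the right side over $p>0$ is $2\psi\max\{-\chi/(1-\Omega),\chi/(1+\Omega)\}$. Substituting $c$ and $t$ shows that the left side exceeds this infimum exactly when (C3) holds. We can therefore fix $p$ so that $Q_n(u,g)\ge(\|u\|^2+\|g\|^2)/C$ for large $n$.

Apply (8) to $(w_n,u_n,g_n)$, use (1), and sum. It follows that $w_n$ and $z_n$ are bounded, that $\rho_n=\|u_n\|+\|g_n\|$ is square-summable, and that $\sum\langle g_n,z_n\rangle<\infty$. The partial sums of $\sum c_ng_n$ are $w_1-w_{n+1}$, so they are bounded.

Next let $\nu_n=|\Omega_n'|+|\psi_n'|+|\phi_n'|+|t_n'|+|c_n'|$, which is summable. Since $A$ is Lipschitz, $\rho_{n+1}\le C\rho_n$. Up to errors of norm $O(\nu_n\rho_n)$, we therefore have
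$$w_{n+1}'=w_n'-c_ng_n',\qquad u_{n+1}'=\Omega_nu_n'-\psi_ng_n',\qquad z_n'=w_n'+(\phi_n-t_n)u_n'.$$
The last relation gives (7), because $w_n'=-c_ng_n$.

Put $E_n=\|w_n'\|^2+p\|u_n'\|^2$. Since $u_n'=-(1-\Omega_n)u_n-\psi_ng_n$, this quantity is comparable to $\rho_n^2$. Apply (8) to $(w_n',u_n',g_n')$ and (1) to $z_{n+1},z_n$. For large $n$ we get
$$(1+C\nu_n)E_n-E_{n+1}\ge Q_n(u_n',g_n').$$
Then $v_n^2=E_n\prod_{l\ge n}(1+C\nu_l)$ has all the stated properties. □

In the last two lemmas we assume (1), (C1)–(C3) and $\mathcal H=\mathbb R^d$ with $d\ge2$. Put $m=\lfloor d/2\rfloor$ and $\varepsilon=1/(6(d+2))$, and give $\mathbb C^d$ its Hermitian product. A pair $(X,\omega)$, with $X\ne0$ and $\omega>0$, is a *mode at time $N$* if there are complex numbers $f_n$ with $|f_n|\le1$ such that
$$X=\frac1N\sum_{N\le n<2N}f_nz_n,\qquad Y:=\frac1N\sum_{N\le n<2N}f_ng_n,\tag{9}$$
and $\|Y-\mathrm i\omega X\|\le\varepsilon\omega\|X\|$.

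**Lemma 4** *There is a constant $C_0$ for which no modes $(X_j,\omega_j)$ at times $N_0\le\dots\le N_m$ satisfy both*
$$\omega_{j+1}\le\omega_j/2\quad(0\le j<m)\qquad\text{and}\qquad N_s\omega_s\|X_s\|\|X_j\|\ge C_0\quad(0\le s\le j\le m).\tag{10}$$

*Proof* Put $e_n=\langle g_n,z_n\rangle\ge0$ and $G_{nl}=\langle g_n,z_l\rangle+\langle z_n,g_l\rangle$. Monotonicity of $A$ gives $G_{nl}\le e_n+e_l$, so
$$|G_{nl}|\le2(e_n+e_l)-G_{nl}.$$
Let $N\le\tilde N$. Multiply by $c_nc_l$ and sum over $N\le n<2N$ and $\tilde N\le l<2\tilde N$. By Lemma 3, the sums of $e_n$ and of $c_ng_n$ over any interval are bounded, and so is $z_n$. Hence $\sum|G_{nl}|\le C\tilde N$. Any two pairs of the form (9), at times $N\le\tilde N$, therefore satisfy
$$|\langle Y,\tilde X\rangle+\langle X,\tilde Y\rangle|\le C_1/N.\tag{11}$$

Take $C_0=C_1/\varepsilon$ and suppose that (10) holds. Attach the frequency $\omega_j$ to $X_j$, and $-\omega_j$ to its complex conjugate $\overline{X_j}$. Consider two different members $X,\tilde X$ of this list, with indices $s\le j$ and frequencies $\alpha,\tilde\alpha$. By (10) and (11),
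$$|\alpha-\tilde\alpha|\,|\langle X,\tilde X\rangle|\le C_1/N_s+2\varepsilon\omega_s\|X\|\|\tilde X\|\le3\varepsilon\omega_s\|X\|\|\tilde X\|.$$
Since $|\alpha-\tilde\alpha|\ge\omega_s/2$, the normalized Gram matrix has off-diagonal entries of modulus at most $1/(d+2)$. It is strictly diagonally dominant. This gives $2m+2>d$ independent vectors in $\mathbb C^d$, a contradiction. □

**Lemma 5** *Fix $\gamma\in(0,1/4)$. There are $C$ and $N_*$ with the following property. If $N\ge N_*$, $L$ is an integer with $1\le L\le\gamma\log N$, and $v_{2N}\ge e^{-L}N^{-1/2}$, then there is a mode at time $N$ with*
$$v_{2N}/C\le\omega\le C\sqrt{L/N},\qquad\omega\|X\|\ge v_{2N}/(CL^2).\tag{12}$$

*Proof* All limits below are taken as $N\to\infty$, uniformly in $L$.

*Step 1: choice of an interval.* Let $M=\lfloor N/L\rfloor$. For large $N$ we have $v_N\le N^{-1/2}\le e^Lv_{2N}$. Hence one of the intervals $P=[s,s+M)$, with $s=N+jM$ and $0\le j<L$, satisfies $v_s\le ev_{s+M}$. Put $v=v_s\ge v_{2N}$. Then $v\le M^{-1/2}$, and $v^2M^{3/2}\to\infty$ because $\gamma<1/4$.

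Regard sequences on $P$ as $M$-periodic. Write $|f|_2^2=M^{-1}\sum_P\|f_n\|^2$, and let $D$ be the cyclic forward difference. By (6), $\sum_P(\|u_n'\|^2+\|g_n'\|^2)\le Cv^2$. Together with (5), this gives
$$\max_P\|g_n\|\le Cv,\qquad|g|_2\ge v/C,\qquad|Dg|_2\le Cv/\sqrt M,\qquad|z|_2\le C.\tag{13}$$
By (7), the sequence $h=Dz+cg$ is the sum of a sequence of norm $o(v)$ and a bounded sequence supported at the last point of $P$.

*Step 2: the range of frequencies.* For integers $-M/2<l\le M/2$, put $\xi_l=2\pi l/M$ and $\hat f(l)=M^{-1}\sum_Pf_ne^{-\mathrm i\xi_ln}$. Then
$$(e^{\mathrm i\xi_l}-1)\hat z(l)+c\hat g(l)=\hat h(l).\tag{14}$$
The last point of $P$ contributes $O(1/M)$ to each $\hat h(l)$. So, for fixed $K\ge1$,
$$\sum_{|l|\le2K\sqrt M}\|\hat h(l)\|^2\le o(v^2)+CKM^{-3/2}=o(v^2).\tag{15}$$
By the bound on $Dg$, the frequencies $|l|>K\sqrt M$ contribute at most $Cv^2/K^2$ to $|g|_2^2$. By (13)–(15), the frequencies $|l|<Mv/K$ contribute at most $Cv^2/K^2+o(v^2)$. These constants do not depend on $K$. Fixing $K$ large, and using that $g$ is real, we obtain
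$$\sum_{Mv/K\le l\le K\sqrt M}\|\hat g(l)\|^2\ge v^2/C.\tag{16}$$

*Step 3: a narrow band.* Fix $\sigma\in(0,1/10)$ with $(10c+11)\sigma\sqrt d\le c\varepsilon/2$. Put $l_0=\lceil Mv/K\rceil$ and $l_{j+1}=l_j+\lceil\sigma l_j\rceil$, and keep the indices $j$ with $l_j\le K\sqrt M$. There are at most $CL$ of them, since $v\sqrt M\ge e^{-L}/\sqrt{2L}$.

Let $T_j$ be the Fourier multiplier with symbol
$$\Big(1-\frac{|l-l_j|}{2\lceil\sigma l_j\rceil}\Big)_+.$$
It is convolution with a modulated Fejér kernel, whose weights have absolute sum $1$. The symbol is at least $1/2$ on $[l_j,l_{j+1}]$. Since $l_0\to\infty$, it is supported in $|l-l_j|\le4\sigma l_j$, and these supports have bounded overlap. Thus (15) and (16) give
$$\sum_j\big(|T_jg|_2^2-\sigma^{-2}|T_jh|_2^2\big)\ge v^2/C.$$
So some $T=T_j$ satisfies $|Tg|_2^2\ge v^2/(CL)$ and $|Th|_2\le\sigma|Tg|_2$.

Put $\xi=\xi_{l_j}$. Since $\xi\to0$, we have $|e^{\mathrm i\xi_l}-1-\mathrm i\xi|\le5\sigma\xi$ on the support of the symbol. By (14),
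$$|\mathrm i\xi Tz+cTg|_2\le5\sigma\xi|Tz|_2+\sigma|Tg|_2.$$
This implies $\xi|Tz|_2\le2(c+1)|Tg|_2$, and then
$$|\mathrm i\xi Tz+cTg|_2\le(10c+11)\sigma|Tg|_2.\tag{17}$$

*Step 4: the mode.* Let $f$ be a coordinate of $Tg$ with $|f|_2\ge|Tg|_2/\sqrt d$. Put $\omega=\xi/c$ and
$$(X^\circ,Y^\circ)=M^{-1}\sum_P\overline{f_n}\,\big((Tz)_n,(Tg)_n\big).$$
One coordinate of $Y^\circ$ equals $|f|_2^2$, so $\|Y^\circ\|\ge|f|_2|Tg|_2/\sqrt d\ge v^2/(CL)$. By (17) and the Cauchy–Schwarz inequality, $\|Y^\circ+\mathrm i\omega X^\circ\|\le\frac\varepsilon2\|Y^\circ\|$. Consequently,
$$\omega\|X^\circ\|\ge\tfrac12\|Y^\circ\|,\qquad\|Y^\circ+\mathrm i\omega X^\circ\|\le\varepsilon\omega\|X^\circ\|.$$
Expanding the convolution gives $(X^\circ,Y^\circ)=M^{-1}\sum_P\tilde f_n(z_n,g_n)$, where $|\tilde f_n|\le\max|f|\le C_2v$. Therefore $X=M\overline{X^\circ}/(C_2vN)$ and $\omega$ form a mode at time $N$. It satisfies (12), because $M/N\ge1/(2L)$ and $2\pi v/K\le\xi\le2\pi K/\sqrt M$. □

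## 3 A lower bound for nonexpansive mappings

For $m\ge1$, put
$$b_m=\frac{(m+1)^{1+1/m}}{2m}.$$
We combine $m$ planar mappings from Lemma 2, which take turns in keeping the residual large.

**Theorem 1** *Let $d\ge2$, $m=\lfloor d/2\rfloor$ and $\eta\in[0,1)$. There are a nonexpansive mapping $S:\mathbb R^d\to\mathbb R^d$ with $S0=0$, a point $x_0=x_1$ and a constant $\mu>0$ such that, for all parameters satisfying (C1) with this $\eta$, algorithm (2) satisfies*
$$\|z_n-Sz_n\|\ge\frac{\mu}{n^{b_m}\log^{3/2}(n+1)}\qquad\text{for every }n\ge1.$$

*Proof* Put $q=(m+1)^{1/m}$ and $M_l=\lceil256^{q^l}\rceil$ for $l\ge0$. Choose $m$ mutually orthogonal planes, numbered $s=0,\dots,m-1$. On plane $s$, use the mapping and starting point of Lemma 2 for the sequence $M_s,M_{s+m},M_{s+2m},\dots$. On the remaining coordinate, if there is one, use the identity. The product mapping is nonexpansive, and (2) acts on each plane separately.

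Given $n>256$, choose $l\ge1$ with $M_{l-1}<n\le M_l$, and write $l=s+(j-1)m$ with $0\le s<m$. Then $256^{q^l}<n^q$. Since $\sum_{r\ge0}q^{-rm}=(m+1)/m$,
$$M_sM_{s+m}\cdots M_l\le2^j\,256^{q^l(m+1)/m}\le2^jn^{2b_m}.$$
Applying (4) on plane $s$ gives $\|g_n\|\ge\varepsilon_12^{-3j/2-2}n^{-b_m}$. Finally, $2^{j-1}\le(m+1)^{j-1}\le q^l\le\log n$. The indices $n\le256$ are covered by (4) with $j=1$. □

**Remark** The mapping depends on the parameters only through $\eta$. The bound therefore also holds when they are chosen adaptively within (C1).

## 4 Converse results for $k$-strict pseudo-contractive mappings

Let $a_m$ be the unique root in $(0,1)$ of
$$a^{m+1}=(1-a)b_m^m.$$
Since $b_m>1/2$, we have $1/2<a_m<b_m$.

**Theorem 2** *Let $d\ge2$ and $m=\lfloor d/2\rfloor$. Let $S:\mathbb R^d\to\mathbb R^d$ be $k$-strict pseudo-contractive with a fixed point, and assume (C1)–(C3). Then every orbit of (2) satisfies*
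$$\liminf_{n\to\infty}n^\beta\|z_n-Sz_n\|=0\qquad\text{for all }\beta<a_m.$$

*Proof* Suppose that the lower limit is positive for some $\beta$. By Lemma 3, $v_n\ge n^{-\beta}/C$ for large $n$, and $\beta>1/2$. We prove that
$$1-\beta\le\max_{q>0}q^m(\beta-q/2)=\beta^{m+1}/b_m^m,\tag{18}$$
which gives $\beta\ge a_m$. If $\beta\ge3/4$, it suffices to take $q=1$. Otherwise, fix $\bar\beta\in(\beta,3/4)$ and $\gamma\in(\beta-1/2,1/4)$. Lemma 5 then applies at every large $N$, with $L=\lfloor\gamma\log N\rfloor$.

Start from a large $N_0$. Given $N_j$, let $(X_j,\omega_j)$ be a mode supplied by Lemma 5, and put
$$\tau_j=\log N_j,\qquad N_{j+1}=\lceil\omega_j^{-2}\tau_j^3\rceil,\qquad q_j=\tau_{j+1}/\tau_j.$$
By (12), $N_j/(C\tau_j)\le\omega_j^{-2}\le CN_j^{2\beta}$. If $N_0$ is large enough, it follows for all $j$ that
$$1<q_j\le\beta+\bar\beta,\qquad\omega_{j+1}\le C\sqrt{\tau_{j+1}/N_{j+1}}\le C\omega_j/\tau_j\le\omega_j/2.$$
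Also, $\log(\omega_j\|X_j\|)\ge-\beta\tau_j-O(\log\tau_j)$ and $-\log\omega_j=\tau_{j+1}/2-O(\log\tau_j)$. For large $N_0$, therefore,
$$N_s\omega_s\|X_s\|\ge C_0e^{(1-\bar\beta)\tau_s},\qquad\|X_j\|\ge e^{-(\bar\beta-q_j/2)\tau_j}\tag{19}$$
for all $s$ and $j$.

Define
$$\lambda_j=\log\frac{1-\bar\beta}{\bar\beta-q_j/2},\qquad I_j=[\log\tau_j-\lambda_j,\ \log\tau_j].$$
Since $(\bar\beta-\beta)/2\le\bar\beta-q_j/2<1/4<1-\bar\beta$, the numbers $\lambda_j$ are positive and bounded.

If $s\le j$ and $I_s$ meets $I_j$, then $(\bar\beta-q_j/2)\tau_j\le(1-\bar\beta)\tau_s$. In that case (19) gives $N_s\omega_s\|X_s\|\|X_j\|\ge C_0$. By Lemma 4, no point belongs to $m+1$ of the intervals. Comparing lengths, we get
$$\sum_{j<n}\lambda_j\le m(\log\tau_n-\log\tau_0)+C=m\sum_{j<n}\log q_j+C.$$
Hence $\inf_j(\lambda_j-m\log q_j)\le0$, so $1-\bar\beta\le\max_{q>0}q^m(\bar\beta-q/2)$. Letting $\bar\beta\downarrow\beta$ proves (18). □

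**Corollary** *Fix $k$ and parameters satisfying (C1)–(C3). For $d\geq2$, let $\beta_d$ be the infimum of all $\beta$ such that $\liminf n^\beta\|z_n-Sz_n\|>0$ for some orbit of (2) and some $k$-strict pseudo-contractive mapping of $\mathbb R^d$ with a fixed point. Then, with $m=\lfloor d/2\rfloor$,*
$$a_m\le\beta_d\le b_m,\qquad b_m-a_m=O\Big(\frac{\log d}{d^2}\Big),$$
*and*
$$\beta_d=\frac12+\frac{\log(ed/2)}{d}+O\Big(\frac{\log^2d}{d^2}\Big).$$
*The implied constants are absolute.*

*Proof* The two bounds are Theorems 1 and 2. Expanding the definition of $b_m$ gives
$$b_m=\frac12+\frac{1+\log m}{2m}+O\Big(\frac{\log^2m}{m^2}\Big)\qquad(m\to\infty).$$
Since $1/2<a_m<b_m$, we have $a_m/b_m=((1-a_m)/a_m)^{1/m}=1-O(m^{-2}\log m)$. It remains to use $2m=d+O(1)$. □

For instance, $0.549<\beta_{100}<0.552$. We next bound the number of scales on which an orbit can approach the dimension-free rate.

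**Theorem 3** *Under the hypotheses of Theorem 2, put*
$$R_j=2^{j/2}\sup_{n\ge2^j}\big(\|x_n-x_{n-1}\|+\|z_n-Sz_n\|\big).$$
*There is a constant $C$, depending on the orbit, such that*
$$\#\{j\geq0:R_j\ge\delta\}\le C\log(2/\delta)\qquad(0<\delta<1).$$
*In particular, $\sum n^{-1/2}\|x_n-x_{n-1}\|<\infty$.*

*Proof* By (5), it suffices to show, for integers $L\ge1$, that at most $CL$ large indices $j$ satisfy $v_{2^{j+1}}\ge e^{-L}2^{-j/2}$.

Let $\Lambda$ be a large integer, independent of $L$. If there are more than $(m+1)\Lambda L$ such indices, choose $j_0<\dots<j_m$ among them with $j_0\ge\Lambda L$ and all gaps at least $\Lambda L$. Lemma 5, with $\gamma=1/5$, supplies modes at the times $N_s=2^{j_s}$. By (12),
$$\frac{\omega_{s+1}}{\omega_s}\le C\sqrt L\,e^L2^{-\Lambda L/2},\qquad N_s\omega_s\|X_s\|\|X_r\|\ge\frac{2^{\Lambda L/2}e^{-2L}}{CL^{9/2}}\quad(s\le r).$$
For large $\Lambda$, this contradicts Lemma 4 for every $L\ge1$.

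The counting bound implies $\sum R_j<\infty$. Finally, the sum of $n^{-1/2}\|u_n\|$ over $2^j\le n<2^{j+1}$ is at most $R_j$. □

**Theorem 4** *Fix $k$ and parameters satisfying (C1)–(C3), and let $\alpha_n\ge0$ be nonincreasing. Consider the property that*
$$\sum_{n=1}^\infty\alpha_n\|x_n-x_{n-1}\|<\infty\tag{20}$$
*for every $k$-strict pseudo-contractive $S:\mathcal H\to\mathcal H$ with a fixed point and all starting points.*

1. *If $\dim\mathcal H=1$, the property always holds.*
2. *If $2\le\dim\mathcal H<\infty$, it holds if and only if $\alpha_n=O(n^{-1/2})$.*
3. *If $\dim\mathcal H=\infty$, it holds if and only if $\sum\alpha_n^2<\infty$.*

*Proof* By (3) and $\inf\psi_n>0$,
$$\|g_n\|\le C(\|u_n\|+\|u_{n+1}\|).\tag{21}$$
Thus (20) implies $\sum\alpha_{n+1}\|g_n\|<\infty$.

*Case 1.* If $s$ is large and $u_{s-1}u_s\le0$, then (5) and (21) give $v_{s-1}\le C|u_{s-1}'|$. By (6), $v_{s-1}\le C(v_{s-1}-v_s)$. Hence the sum of $v_s$ over these indices is finite.

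Call step $n$ outward if $x_nu_n>0$. Split the nonzero steps into maximal runs of consecutive steps of equal sign. In each run, the outward steps form a terminal segment. At an outward step, $z_n$ has the sign of $u_n$, so $g_nu_n\ge0$. If the run continues, (3) then gives $|u_{n+1}|\le\eta|u_n|$.

The outward steps of each run therefore have finite total length, and this length is at most $Cv_s$ if the run starts at a large index $s$. So all outward steps together have finite length. Every other step decreases $|x_n|$ by exactly its length. Hence $\sum|u_n|<\infty$.

*Case 2.* Sufficiency follows from Theorem 3. If $\sqrt n\,\alpha_n$ is unbounded, choose integers $256\le N_1<N_2<\cdots$ successively so that
$$\sqrt{N_j}\,\alpha_{N_j+1}\ge j2^j(N_1\cdots N_{j-1})^{1/2}.$$
Use the mapping of Lemma 2 on a plane and the identity on its orthogonal complement. By (4), $\sum_{n\le N_j}\alpha_{n+1}\|g_n\|\ge\varepsilon_1j/4$ for every $j$, so (20) fails.

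*Case 3.* Sufficiency follows from Lemma 3 and the Cauchy–Schwarz inequality. For necessity we use a direct sum of rotations, as in [4]. If $\sum\alpha_n^2=\infty$, then $\sum_j2^j\alpha_{2^j+1}^2=\infty$. So there is a positive square-summable sequence $r_j$ with $\sum_jr_j2^{j/2}\alpha_{2^j+1}=\infty$.

On a real-isometric copy of $\ell^2(\mathbb C)$ in $\mathcal H$, put
$$(Az)_j=\tfrac12\varepsilon_0(2^{-j}+\mathrm i2^{-j/2})z_j,\qquad x_0=x_1=(r_j)_{j\ge1},$$
and let $A$ vanish on the orthogonal complement. The linear mapping $I-A$ is nonexpansive. Lemma 1, applied to coordinate $j$, gives $\|g_n\|\ge\varepsilon_02^{-j/2}r_j/8$ for $n\le2^j$. Summing over the blocks $2^{j-1}<n\le2^j$ shows that $\sum\alpha_{n+1}\|g_n\|=\infty$. □

**Remark** For nonincreasing $\theta_n$, the choice $\alpha_n=\theta_n$ gives the exact criterion for (E5) to be automatic. In [6], $\theta_n$ is instead nondecreasing. Unless it vanishes identically, (E5) then says that the orbit has finite length. The counterexample in Case 2 uses only (C1) and $\inf\psi_n>0$. Taking $\alpha_n=1$ thus shows that no such choice of parameters guarantees (E5), even in the plane.

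The following example explains why we use (C3) in place of the parameter conditions of [6].

**Example** Let $Sx=-3x$ on $\mathbb R$, so that $k=1/2$. Take $\theta_n=0$, $\psi_n=4/11$, $\phi_1=0$, and $\phi_n=1/4$ for $n\ge2$. From $x_1=1$ we obtain $x_2=-5/11$ and $11x_{n+1}=-8x_n+3x_{n-1}$ for $n\ge2$. Hence
$$x_n=\tfrac47(-1)^{n-1}+\tfrac37\big(\tfrac3{11}\big)^{n-1},$$
which does not converge. The two sides of (C3) are equal here, so its strict inequality cannot in general be relaxed. On the other hand, conditions (E1)–(E5) of [6] all hold, with $\xi=1/16$ and any $\lambda>0$ in (E2). Thus [6, Theorem 2] needs a further restriction on the parameters.

## 5 Conclusions

Under (C1)–(C3), the slowest power rate that can persist along an orbit of (2) in $\mathbb R^d$ has exponent $\frac12+(1+o(1))\frac{\log d}{d}$. We located this exponent within $O(d^{-2}\log d)$, by bounds that depend on neither the inertia nor $k$. Under the same conditions, we characterized the nonincreasing inertial sequences for which (E5) is automatic. The exact value of $\beta_d$ remains open, and our two bounds are far apart in small dimensions.
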